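# Which Designs Allow Every Group to Be Tested in Non-Sparse High-Dimensional Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment tests for a group of coefficients tolerate a non-sparse regression vector if each tested covariate has a sparse regression on the covariates outside the group. A sparse precision matrix does not imply this, because the rest of the group is marginalized out. We determine what survives when the precision matrix has degree $d$ and eigenvalues in $[1-\omega,1+\omega]$. The one-sample test of Shi, Li and Zhang has the correct asymptotic size for all such designs and all groups if and only if $\omega<2\sqrt{d-1}/d$. Our main result shows that, when the marginalized covariates are unrecorded, this is the boundary for root-$n$ testing by any method. It also gives the exact minimax exponents beyond the boundary. Finally, convolving two samples lowers the boundary from about $2/\sqrt d$ to $(8/(3\sqrt3)+o(1))/\sqrt d$ as $d\to\infty$.

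**Keywords:** Non-sparse models, Group of parameters, Modified Dantzig Selector, Latent variables, Minimax testing

**MSC Classification:** 62F03, 62C20, 62H22

## 1 Introduction

Inference in linear models with more covariates than observations usually rests on a sparse regression vector (van de Geer et al., 2014). A second line of work places the sparsity on the design instead. Zhu and Bradic (2018a) tested one coefficient through the correlation of two residual vectors. Zhu and Bradic (2018b) introduced the Modified Dantzig Selector (MDS), Zhu and Bradic (2017) treated large groups, and Zhu and Bradic (2016) compared two samples by convolution. Bradic, Fan and Zhu (2022) found the minimax rate for one coefficient when its row of the precision matrix is sparse.

Shi, Li and Zhang (2022) combined these ideas to test an arbitrary group $G$ in one or two samples. They assume that each $x_j$, $j\in G$, has a sparse regression on $x_{-G}$, and they motivate this by sparsity of the precision matrix. The two conditions agree when $G$ is a singleton. For larger groups they differ. If the graph of the design is a binary tree and $G$ is its set of internal vertices, the regression of the root involves every leaf.

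This raises our question: **for which sparse designs can every group be tested?** The answer has three parts.

1. For the one-sample test we find the exact boundary in terms of the degree and the condition number (Theorems 1 and 2).
2. Each coordinate of that statistic ignores the other members of the group. We therefore study inference from an arbitrary marginal of a bounded-degree Gaussian graphical model, and we find its minimax exponents (Theorem 3).
3. For the two-sample test the boundary is strictly lower, and we find its leading constant for large degree (Theorem 4).

The closest work to Theorem 3 is of two kinds. Latent-variable graphical models have been studied with few latent variables (Chandrasekaran et al., 2012), and Ren et al. (2015) obtained root-$n$ inference when their effect is weak. We restrict only the degree and spectrum of the complete model.

Bradic et al. (2019) showed that, over general approximately sparse classes with index $\xi$, the root-$n$ boundary is $\xi=1/2$. They proved a lower bound with exponent $2\xi/(2\xi+1)$. Their least favourable distributions have independent controls, and their result does not say whether such distributions are marginals of a sparse graph. Our main technical step, Lemma 4, realizes such distributions with no loss in the exponent. Its cancellation of interactions from long to short is in the spirit of Bresler et al. (2019), who used hidden units to simulate discrete Markov random fields.

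Several other ingredients are classical. The decay estimate in Lemma 1 is due to Demko et al. (1984); see Benzi and Razouk (2007) for general graphs. The mixture argument follows Ren et al. (2015) and Cai and Guo (2017). The pivots in Lemma 5 are those of the chain sequences of Wall (1948). The number $2\sqrt{d-1}/d$ is the spectral radius of the simple random walk on the $d$-regular tree (Kesten, 1959).

Section 2 treats one sample and Section 3 treats two. Section 4 evaluates the thresholds. All proofs are in the supplement.

## 2 One-sample simultaneous inference

### 2.1 Notations

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. The standard basis vectors are $e_j$.

Fix an integer $d\ge3$ and $\omega\in(0,1)$. Let $\mathcal M(d,\omega)$ consist of the symmetric matrices $\Omega$, of any finite dimension, that have at most $d$ nonzero off-diagonal entries in each row and satisfy $\|\Omega-I\|\le\omega$. Up to a common rescaling of the variables, the last condition says that the condition number is at most $(1+\omega)/(1-\omega)$.

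Define $b$, $q\in(0,1)$, $\xi$ and $\omega_d$ by
$$
b=d-1,\qquad \omega=\frac{2q}{1+q^2},\qquad \xi=\frac{\log(1/q)}{\log b},\qquad \omega_d=\frac{2\sqrt{d-1}}d .
$$
Then $q=b^{-\xi}$, and $\omega<\omega_d$ if and only if $\xi>1/2$.

### 2.2 Restructured statistical model

We observe $n$ independent copies of $(x,y)$, where $y=x^T\beta+\varepsilon$ and $x\in\mathbb R^p$. The hypothesis is $H_0:\beta_G=\beta_G^0$, with $|G|=k\ge1$. Put
$$
z=x_G,\quad w=x_{-G},\quad \theta=\beta_{-G},\quad h=\beta_G-\beta_G^0,\quad v=y-z^T\beta_G^0 .
$$
For $x\sim N(0,\Omega^{-1})$,
$$
v=z^Th+w^T\theta+\varepsilon,\qquad z=\pi^Tw+u,\qquad u\sim N(0,Q),\quad u\perp w, \tag{2.1}
$$
where $Q=\Omega_{G,G}^{-1}$ and $\pi=-\Omega_{-G,G}Q$. We write $V,Z,W,U$ for the corresponding data arrays, and $Z_j,U_j,\pi_j$ for columns.

### 2.3 Modified Dantzig Selector and simultaneous test

For a response $F\in\mathbb R^n$, the MDS minimizes $\|\vartheta\|_1$ over pairs $(\vartheta,\rho)$ satisfying
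$$
\|W^T(F-W\vartheta)\|_\infty\le\eta\rho\sqrt n\|F\|_2,\qquad
F^T(F-W\vartheta)\ge\tfrac12\rho_0\rho\|F\|_2^2,\qquad \rho\in[\rho_0,1]. \tag{2.2}
$$
Ties are broken by a fixed measurable rule. Let $\tilde\theta$ and $\tilde\pi_j$ be the solutions for $F=V$ and $F=Z_j$. Set
$$
\hat e=V-W\tilde\theta,\qquad \hat U=Z-W\tilde\pi,\qquad \hat Q=\hat U^T\hat U/n .
$$
So that the test is always defined, we take $\hat e=(1,\dots,1)^T$ if $V=0$ or its program is infeasible. We take $\tilde\pi_j=0$ if its program is infeasible.

Let $\Gamma(\cdot\,;Q)$ be the distribution function of $\|N(0,Q)\|_\infty$. The test of Shi, Li and Zhang rejects at level $\alpha$ when
$$
T_n=\frac{\|\hat U^T\hat e\|_\infty}{\|\hat e\|_2}>\Gamma^{-1}(1-\alpha;\hat Q). \tag{2.3}
$$

### 2.4 Theoretical results

Fix $\alpha\in(0,1)$ and $M\ge2/(1-\omega)$.

**Assumption 2.1.**

(i) $x\sim N(0,\Omega^{-1})$ with $\Omega\in\mathcal M(d,\omega)$, and $\varepsilon\perp x$.

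(ii) $p\ge n$ and $\log p=n^{o(1)}$.

(iii) $\eta=\eta_0\sqrt{\log p/n}$, where the constant $\eta_0$ is sufficiently large and the constant $\rho_0>0$ is sufficiently small in terms of $(d,\omega,M,\alpha)$.

These conditions do not involve $G$, $\beta$ or the distribution of $\varepsilon$. For every $\omega$, they allow a column of $\pi$ to have of order $p$ nonzero entries.

**Theorem 1.** *Let Assumption 2.1 hold.*

*(i) If $\omega<\omega_d$, the null rejection probability of (2.3) tends to $\alpha$, uniformly over designs, groups, coefficient vectors and error distributions.*

*(ii) If $\omega\ge\omega_d$, there are designs, groups and null models with $\|\beta\|_2=1$ and $\varepsilon\sim N(0,1)$ for which it tends to one.*

Below the boundary, power also needs no sparsity.

**Theorem 2.** *Let Assumption 2.1 hold with $\omega<\omega_d$. Suppose that $\varepsilon\sim N(0,\sigma^2)$ and $\|\theta\|_2\le M\sigma$. The rejection probability tends to one whenever*
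$$
\frac{\sqrt n\,\|Qh\|_\infty}{(\sigma+\|h\|_2)\sqrt{\log(2k)}}\to\infty .
$$

The power theorem of Shi, Li and Zhang requires $\|\theta\|_0=o(\sqrt n/\log p)$, although it permits non-Gaussian errors.

Could a better estimator remove the boundary? The $j$th coordinate of $\hat U^T\hat e$ depends only on $(V,Z_j,W)$, as if the rest of the group had not been recorded. We now determine what any procedure can achieve from such data.

Let $z$ be scalar, $w\in\mathbb R^{p-1}$, and
$$
y=\gamma z+w^T\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\quad \varepsilon\perp(z,w).
$$
Call a vector a *$(d,\omega)$-marginal* if it is a subvector of a centered Gaussian vector with precision matrix in $\mathcal M(d,\omega)$. Consider two classes of distributions.

- In $\mathcal P_1$, the vector $(z,w)$ is a $(d,\omega)$-marginal, $M^{-1}\le\sigma\le M$, and $\|\theta\|_2\le M\sigma$.
- In $\mathcal P_2$, the whole vector $(y,z,w)$ is a $(d,\omega)$-marginal.

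The first is the non-sparse linear model. In the second, $\gamma=0$ is a conditional independence hypothesis in a graphical model with latent variables. There $\sigma^2\in[1/2,1/(1-\omega)]$ and $\|\theta\|_2\le\sigma^2$, so $\mathcal P_2\subset\mathcal P_1$.

Let $\delta_n(\mathcal P)$ be the infimum of those $\delta$ for which some test of $\gamma=0$ against $|\gamma|\ge\delta$ has maximal Type I and maximal Type II errors over $\mathcal P$ summing to at most $1/2$.

**Theorem 3.** *Let Assumption 2.1(ii) hold.*

*(i) If $\omega<\omega_d$, then $\delta_n(\mathcal P_1)\asymp\delta_n(\mathcal P_2)\asymp n^{-1/2}$.*

*(ii) If $\omega\ge\omega_d$ and $p\ge n^2$, then, up to factors bounded by a fixed power of $\log p$,*
$$
\delta_n(\mathcal P_1)\asymp n^{-\xi},\qquad \delta_n(\mathcal P_2)\asymp n^{-2\xi/(2\xi+1)} .
$$

*(iii) If $\omega>\omega_d$ and $p\ge n^{1+c}$ for a fixed $c>0$, then both separations are at least $n^{-1/2+c'}$ for some $c'>0$ and all large $n$.*

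When all variables are recorded, root-$n$ testing is possible for every $\omega<1$ (Ren et al., 2015; Bradic, Fan and Zhu, 2022). The slower rates are thus caused by marginalization. The lower bounds use only $O(n\log^3n)$ unrecorded variables, and the upper bounds are attained by linear programming.

## 3 Two-sample partial equivalence inference

### 3.1 Convolved model

Consider independent samples of size $n$ from $y_A=x_A^T\beta_A+\varepsilon_A$ and $y_B=x_B^T\beta_B+\varepsilon_B$. To test $\beta_{A,G}=\beta_{B,G}$, put
$$
v=y_A+y_B,\qquad z=x_{A,G}-x_{B,G},\qquad w=(x_{A,G}+x_{B,G},\,x_{A,-G},\,x_{B,-G}).
$$
Then (2.1) holds, for new matrices $\pi$ and $Q$, with $\varepsilon=\varepsilon_A+\varepsilon_B$ and
$$
h=\tfrac12(\beta_{A,G}-\beta_{B,G}),\qquad \theta=\big(\tfrac12(\beta_{A,G}+\beta_{B,G}),\,\beta_{A,-G},\,\beta_{B,-G}\big).
$$
The two-sample test is (2.3) applied to these variables.

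### 3.2 Theoretical results

**Assumption 3.1.** Each sample satisfies Assumption 2.1. The graphs of the precision matrices $\Omega_A$ and $\Omega_B$ may be unrelated.

**Theorem 4.** *Fix $\omega_0>0$ and let $\omega=\omega_0/\sqrt d$. For every sufficiently large fixed $d$, the following hold under Assumption 3.1.*

*(i) If $\omega_0<8/(3\sqrt3)$, the conclusions of Theorems 1(i) and 2 hold for the two-sample test.*

*(ii) If $\omega_0>8/(3\sqrt3)$, there are null models with $G=\{1,\dots,p\}$, $\|\beta_A\|_2\le1$ and standard normal errors for which its rejection probability tends to one.*

Since $\omega_d\sqrt d\to2$ and $8/(3\sqrt3)\approx1.54$, there is a range in which every group can be tested in either sample but the convolution test fails. Treating the union of the two graphs as an arbitrary graph of degree $2d$ would give only the constant $\sqrt2$.

## 4 Numerical values

The table evaluates the formulas above and involves no simulation. Its last two rows assume condition number $9$, so that $q=1/2$, and $p\ge n^2$.

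| Degree $d$ | 3 | 5 | 10 | 17 |
|---|---|---|---|---|
| Critical condition number $(1+\omega_d)/(1-\omega_d)$ | 33.97 | 9 | 4 | 2.78 |
| Minimax exponent in $\mathcal P_1$ | 1/2 | 1/2 | 0.315 | 1/4 |
| Minimax exponent in $\mathcal P_2$ | 1/2 | 1/2 | 0.387 | 1/3 |

## 5 Conclusion

Bounded degree and bounded condition number do not by themselves make the moment test valid for every group. They must satisfy $\omega<\omega_d$. The same boundary governs all methods when variables are unrecorded, and convolution moves it lower.

We have not determined the logarithmic factors in Theorem 3(ii), including those at $\omega=\omega_d$, or the two-sample boundary for small $d$. Our results use a large tuning constant and do not cover the value $\eta_0=0.5$ in the simulations of Shi, Li and Zhang.

## Supplementary information: proofs

Constants $c,C>0$ do not depend on $n$, $p$, $G$ or the number of unrecorded variables. In Lemma 2, in (S.4) and in Section S.3, they also do not depend on $\eta_0$ or $\rho_0$.

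In every application of (2.1), the Gaussian vector $(z,w)$ has dimension at most $2p$ and covariance eigenvalues in $[c,C]$. Hence $cI\preceq Q\preceq CI$ and $\|\pi\|\le C$. Write $\Sigma_w=\operatorname{Cov}(w)$.

For independent copies of a centered jointly Gaussian pair $(X,X')$, Bernstein's inequality gives, with probability at least $1-2p^{-4}$,
$$
\Big|\frac1n\sum_iX_iX_i'-\mathbb E XX'\Big|\le C\,\mathrm{sd}(X)\,\mathrm{sd}(X')\sqrt{\frac{\log p}n}. \tag{S.1}
$$

### S.1 Sparse approximation and the MDS

**Lemma 1.** *Let $\Omega\in\mathcal M(d,\omega)$ and $\pi=-\Omega_{-G,G}\Omega_{G,G}^{-1}$. For every $j\in G$ and $s\ge1$ there is a vector $a$ with $\|a\|_0\le Cs$ and $\|\pi_j-a\|_2\le Cs^{-\xi}$, such that*
$$
\|\pi_j-a\|_1\le Cs^{1/2-\xi}\ \ \text{if }\xi>\tfrac12,\qquad
\|a\|_1\le Cs^{1/2-\xi}\log(2s)\ \ \text{if }\xi\le\tfrac12 .
$$

*Proof.* Write $\Omega_{G,G}=I-\omega H$ with $\|H\|\le1$. The generating function of the Chebyshev polynomials $\mathsf T_t$ gives
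$$
(I-\omega H)^{-1}=\frac{1+q^2}{1-q^2}\Big(I+2\sum_{t\ge1}q^t\mathsf T_t(H)\Big),\qquad \|\mathsf T_t(H)\|\le1 .
$$
The $t$th term of the resulting series for $\pi_j$ is supported within graph distance $t+1$ of $j$. It therefore has at most $Cb^t$ nonzero entries, Euclidean norm at most $Cb^{-t\xi}$, and $\ell_1$ norm at most $Cb^{t(1/2-\xi)}$. Let $a$ be the sum of the terms with $b^t\le s$. ∎

**Lemma 2.** *Let $F=W\vartheta+E$, where $E\sim N(0,\sigma^2I)$ is independent of $W$ and $\|\vartheta\|_2\le C\sigma$. Fix a vector $a$. With probability at least $1-Cp^{-3}$, program (2.2) is feasible, and its solution $\tilde\vartheta$ and residual $\hat E$ satisfy:*

*(a) $\|\tilde\vartheta\|_1\le\|\vartheta\|_1$, $\ \|\hat E\|_2\le C\sigma\sqrt n$, and $E^T\hat E\ge n\sigma^2/2$.*

*(b) $n^{-1}\|\hat E-E\|_2^2+\eta\sigma\|\tilde\vartheta\|_1\le C(\|\vartheta-a\|_2^2+\eta\sigma\|a\|_1)$.*

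*Proof.* By scaling take $\sigma=1$, and put $\lambda=\eta\|F\|_2/\sqrt n$. By (S.1), with the stated probability, $E^TF/n$ and $\|E\|_2^2/n$ are $1+o(1)$, and
$$
\tfrac n2\le\|F\|_2^2\le Cn,\qquad \|W^TE\|_\infty\le\frac{Cn\lambda}{\eta_0}\le\frac{n\lambda}2,\qquad \|W(\vartheta-a)\|_2^2\le Cn\|\vartheta-a\|_2^2 .
$$
Thus $(\vartheta,1)$ is feasible for small $\rho_0$, and $\|\tilde\vartheta\|_1\le\|\vartheta\|_1$.

Any $\vartheta'$ with $n\lambda\|\vartheta'\|_1\le\|F\|_2^2/2$ satisfies
$$
E^T(F-W\vartheta')\ge n\big(1-o(1)-C/\eta_0\big)\ge n/2 . \tag{S.2}
$$
Let $\vartheta^L$ minimize $\|F-W\vartheta'\|_2^2/(2n)+\lambda\|\vartheta'\|_1$, and let $E^L$ be its residual. Comparison with zero shows that (S.2) applies to $\vartheta^L$, so $\|E^L\|_2^2\ge n/9$. The optimality conditions give
$$
\|W^TE^L\|_\infty\le n\lambda,\qquad F^TE^L=\|E^L\|_2^2+n\lambda\|\vartheta^L\|_1\ge n/9 .
$$
Hence $(\vartheta^L,1)$ is feasible, so $\|\tilde\vartheta\|_1\le\|\vartheta^L\|_1$ and (S.2) applies to $\tilde\vartheta$. Moreover,
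$$
\|\hat E\|_2^2=F^T\hat E-\tilde\vartheta^TW^T\hat E\le\|F\|_2\|\hat E\|_2+\|F\|_2^2/2 .
$$
This gives $\|\hat E\|_2\le2\|F\|_2$ and proves (a).

Comparing the Lasso objective at $\vartheta^L$ and at $a$ gives
$$
n^{-1}\|W(\vartheta^L-\vartheta)\|_2^2+\lambda\|\vartheta^L\|_1\le n^{-1}\|W(a-\vartheta)\|_2^2+3\lambda\|a\|_1 .
$$
Both $\tilde\vartheta$ and $\vartheta^L$ satisfy the first constraint of (2.2) with $\rho=1$. Therefore $n^{-1}\|W(\tilde\vartheta-\vartheta^L)\|_2^2\le4\lambda\|\vartheta^L\|_1$. Since $\lambda\asymp\eta$, (b) follows. ∎

### S.2 Proofs of Theorems 1(i) and 2

By Lemma 1, both follow from the next statement.

**Lemma 3.** *Suppose there is $\varsigma>0$ such that, for all $j$ and $s\ge1$, some vector $a$ has $\|a\|_0\le Cs$ and $\|\pi_j-a\|_1\le Cs^{-\varsigma}$. Then the conclusions of Theorems 1(i) and 2 hold in model (2.1).*

*Proof.* The bounds below hold uniformly with probability tending to one.

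*Estimation of $\pi$.* Taking $s=1$ gives $\|\pi_j\|_1\le C$. Put $D_j=\tilde\pi_j-\pi_j$. Lemma 2(a) gives $\|D_j\|_1\le C$. By (2.2) and (S.1), we have $\|W^TWD_j\|_\infty/n\le C\eta$, and then $\|\Sigma_wD_j\|_\infty\le C\eta$. Hence $\|D_j\|_2^2\le C\eta\|D_j\|_1$.

Let $S$ be the support of $a$. The inequality $\|\tilde\pi_j\|_1\le\|\pi_j\|_1$ implies
$$
\|D_j\|_1\le2\|(D_j)_S\|_1+2\|(\pi_j)_{S^c}\|_1\le C\sqrt{s\eta\|D_j\|_1}+Cs^{-\varsigma}.
$$
Choosing $s=\eta^{-1/(1+\varsigma)}$ yields $\max_j\|D_j\|_1\le C\eta^{\varsigma/(1+\varsigma)}$. Expanding $\hat U=U-WD$ also gives $\|\hat Q-Q\|_\infty\le C\eta$.

The two constraints in (2.2) imply
$$
\|W^T\hat e\|_\infty\le(2/\rho_0)\,\eta\sqrt n\,\|\hat e\|_2 . \tag{S.3}
$$
For the default value of $\hat e$, the same inequality follows from a Gaussian tail bound. With $N=U^T\hat e/\|\hat e\|_2$, we obtain $|T_n-\|N\|_\infty|\le n^{-c}$.

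*Size.* Under the null, $U\perp(W,V)$, so $N\sim N(0,Q)$ exactly. We use Lemmas 2.1 and 3.1 of Chernozhukov et al. (2013), applied to $(N,-N)$. When the diagonal of $Q$ lies in $[c,C]$, they give, for $t>0$ and $\Delta=\|\hat Q-Q\|_\infty$,
$$
\sup_x\{\Gamma(x+t;Q)-\Gamma(x;Q)\}\le Ct\sqrt{1\vee\log(2k/t)},
$$
$$
\sup_x|\Gamma(x;\hat Q)-\Gamma(x;Q)|\le C\Delta^{1/3}\{1\vee\log(2k/\Delta)\}^{2/3}.
$$
Thus $\Gamma(T_n;\hat Q)=\Gamma(\|N\|_\infty;Q)+o_P(1)$. The leading term is uniform on $[0,1]$, which proves the size assertion.

*Power.* Write $V=W(\theta+\pi h)+E$ with $E=Uh+\varepsilon$. The entries of $E$ have variance $\sigma_h^2=\sigma^2+h^TQh$, and $\|\theta+\pi h\|_2\le C\sigma_h$. Gaussian conditioning gives
$$
U_j=(Qh)_j\sigma_h^{-2}E+U_j',
$$
where $U_j'$ is independent of $(W,E)$ and hence of $\hat e$. Choose $j$ to maximize $|(Qh)_j|$. Lemma 2(a), applied to $V$ and to the columns of $Z$, gives
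$$
|N_j|\ge\frac{c\sqrt n\,\|Qh\|_\infty}{\sigma_h}-O_P(1),\qquad
\Gamma^{-1}(1-\alpha;\hat Q)\le C\sqrt{\log(2k)} . \tag{S.4}
$$
The second inequality uses $\max_j\hat Q_{jj}\le C$ and a union bound. The power assertion follows. ∎

Neither (S.3) nor (S.4) uses the approximation hypothesis of Lemma 3.

### S.3 Trees, and the proof of Theorem 1(ii)

Let $J_\ell$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\omega/2$. The three-term recurrence gives $\det J_\ell=(1+q^2)^{-\ell}(1-q^{2\ell+2})/(1-q^2)$. Hence
$$
g_\ell:=(J_\ell^{-1})_{11}=\frac{(1+q^2)(1-q^{2\ell})}{1-q^{2\ell+2}},\qquad
f_\ell:=(J_\ell^{-1})_{1\ell}=\frac{(1-q^4)q^{\ell-1}}{1-q^{2\ell+2}} .
$$
In particular, $f_\ell\le g_\ell$ and
$$
1=g_1\le g_\ell\le2,\qquad f_\ell\asymp q^\ell,\qquad g_\ell-g_{\ell-1}=\frac{f_\ell^2}{g_\ell}\le\frac{f_\ell}2\quad(\ell\ge2). \tag{S.5}
$$

Let $m=b^r$ and index $\mathbb R^m$ by $\{1,\dots,b\}^r$. Let $P_t$ average over the $t$th digit. These matrices are commuting orthogonal projections with $b$ nonzero entries in each row. For an interval $\mathcal I\subset[1,r]$, put $P_{\mathcal I}=\prod_{t\in\mathcal I}P_t$. Let $\nu=m^{-1/2}(1,\dots,1)^T$.

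Consider the $b$-ary tree whose vertices at height $t$ are the classes of indices agreeing in digits $t+1,\dots,r$. Give it the precision matrix $I-\omega\,\mathrm{Adj}/(2\sqrt b)$, where $\mathrm{Adj}$ is its adjacency matrix.

Identify each vertex with the normalized indicator of its class. This maps level $t$ isometrically onto the range of $P_{[1,t]}$, and the block of $\mathrm{Adj}/\sqrt b$ from level $t$ to level $t-1$ becomes the inclusion.

Take a common eigenvector of the $P_t$, and let $L$ be maximal such that $P_1,\dots,P_L$ fix it. Its copies in levels $0,\dots,L$ span an invariant subspace, on which the precision matrix acts as $J_{L+1}$. The tree therefore belongs to $\mathcal M(d,\omega)$, and
$$
\operatorname{Cov}(\text{leaves})=I+\sum_{t=1}^r(g_{t+1}-g_t)P_{[1,t]},\qquad
\operatorname{Cov}(\text{leaves},\text{root})=f_{r+1}\nu . \tag{S.6}
$$
The regression vector of the root on the leaves is $(f_{r+1}/g_{r+1})\nu$, which has full support.

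*Proof of Theorem 1(ii).* Let $m$ be the smallest power of $b$ with $m\ge64/\eta^2$. For large $n$ the tree has at most $p$ vertices. Add independent standard normal covariates to reach dimension $p$. Let $G$ be the set of internal vertices, with root $o$. Take $\beta_G=\beta_G^0=0$, and let $\theta$ equal $\nu$ on the leaves and zero elsewhere.

By (S.6), every entry of $\operatorname{Cov}(w,v)$ and $\operatorname{Cov}(w,z_o)$ has absolute value at most $2/\sqrt m\le\eta/4$. Both $v$ and $z_o$ have variance at least one. By (S.1), the pair $(0,1)$ is feasible in (2.2) for both responses with probability tending to one. On this event $\tilde\theta=\tilde\pi_o=0$.

Since $\xi\le1/2$, we have $\operatorname{Cov}(z_o,v)=f_{r+1}\ge c\eta^{2\xi}\ge c\eta$. Therefore
$$
T_n\ge|Z_o^TV|/\|V\|_2\ge c\eta_0\sqrt{\log p}-O_P(1).
$$
By (S.4), the critical value is at most $C\sqrt{\log p}$. As $c$ and $C$ do not depend on $\eta_0$, the result follows. ∎

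### S.4 Hiding the tree

The leaves in (S.6) are strongly correlated. A statistician could use these correlations to look for the tree, so the preceding example gives no minimax bound. We now cancel them exactly, without increasing $d$ or $\omega$.

**Lemma 4.** *Let $r\ge2$, $m=b^r$ and $0\le\tau\le r^{-C}m^{-\xi}$. There is a $(d,\omega)$-marginal $(z,z',w)\in\mathbb R^{2+m}$, obtained from at most $Cmr^3$ variables, with the following properties.*

- *The variables $z$ and $z'$ are independent and have the same variance.*
- *The coordinates of $w$ are independent and have a common variance.*
- *Each coordinate of $w$ has correlation $\tau/\sqrt m$ with both $z$ and $z'$.*

*Proof.* Put $\bar q=q(1-1/r)$ and $\bar\omega=2\bar q/(1+\bar q^2)$. Then $\omega/2\le\bar\omega\le\omega-c/r$ and $\bar q^r\asymp m^{-\xi}$. In this proof the trees and the numbers $f_\ell,g_\ell$ use $(\bar\omega,\bar q)$. The constants in (S.5) are uniform in $r$.

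Take two independent trees with roots $z$ and $z'$. By (S.6), the sum of their leaf vectors has covariance
$$
2I+\sum_{t=1}^rc_tP_{[1,t]},\qquad |c_t|\le C\bar q^{2t}. \tag{S.7}
$$

*Step 1: a correction of either sign.* For an interval $\mathcal I=[i,j]$ of $\ell$ digits, form a Gaussian chain of $2\ell$ layers $X_1,\dots,X_{2\ell}\in\mathbb R^m$. Its precision matrix has identity diagonal blocks. The block between layers $2t-1$ and $2t$ is $-(\bar\omega/2)P_{i+t-1}$, and the block between layers $2t$ and $2t+1$ is $-(\bar\omega/2)I$. All other blocks vanish. Vertices in the two end layers have degree $b$, and the others have degree $b+1=d$.

On a common eigenvector of the $P_t$, this precision matrix acts as $J_{2\ell}$ with some links removed. A link is removed exactly when its projection annihilates the eigenvector. In particular, the matrix is within $\bar\omega$ of $I$ in operator norm.

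If the first removed link follows layer $2t+1$, the variance of $X_1$ in that direction is $g_{2t+1}$. If no link is removed, it is $g_{2\ell}$. The symmetric statement holds for $X_{2\ell}$. The covariance between the two ends is $f_{2\ell}$ if no link is removed, and zero otherwise. Therefore
$$
\operatorname{Cov}(X_1\pm X_{2\ell})=2I+\sum_{t=1}^{\ell-1}(g_{2t+1}-g_{2t-1})\big(P_{[i,i+t-1]}+P_{[j-t+1,j]}\big)+2(g_{2\ell}-g_{2\ell-1}\pm f_{2\ell})P_{\mathcal I}.
$$
By (S.5), the coefficient of $P_{\mathcal I}$ has the chosen sign and magnitude at least $c\bar q^{2\ell}$. The coefficients on intervals of length $t<\ell$ are at most $C\bar q^{4t}$.

*Step 2: cancellation.* Start with the sum of the two leaf vectors, and process the intervals in decreasing order of length. For each $\mathcal I$, add $\lambda_{\mathcal I}(X_1\pm X_{2\ell})$ from a new independent chain. Choose the sign and $\lambda_{\mathcal I}\ge0$ to cancel the current coefficient of $P_{\mathcal I}$. The only other coefficients affected are those of shorter intervals and of the identity. The final vector $\bar w$ therefore has covariance proportional to $I$.

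Let $\Lambda_\ell=\sum_{|\mathcal I|\ge\ell}\lambda_{\mathcal I}^2$, with $\Lambda_{r+1}=0$. When length $\ell$ is reached, the absolute coefficients to be cancelled sum to at most $C\bar q^{2\ell}+C\bar q^{4\ell}\Lambda_{\ell+1}$, by (S.7) and Step 1. Consequently
$$
\Lambda_\ell\le C+(1+C\bar q^{2\ell})\Lambda_{\ell+1}.
$$
The product $\prod_\ell(1+C\bar q^{2\ell})$ is bounded, so $\Lambda_1\le Cr$.

The chains are independent of the trees, so $\operatorname{Cov}(\bar w,z)=\operatorname{Cov}(\bar w,z')=f_{r+1}\nu$. Each coordinate of $\bar w$ is a linear combination of $r^2+r+2$ leaves and end-layer vertices, which we call *ports*. The coefficients are at most $C\sqrt r$ in absolute value. Each port occurs in one coordinate only and has degree at most $d-1$.

*Step 3: forming the sums with degree three.* We append new variables, each equal to a linear function of earlier ones plus independent $N(0,1)$ noise.

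For each port, append a *tap*. Its conditional mean is $\mu$ times the contribution of that port to $\bar w$, where $0\le\mu\le cr^{-3/2}$. For each coordinate, add pure-noise taps until there are $2^K$, where $K=\lceil\log_2(r^2+r+2)\rceil$.

Combine these taps along a complete binary tree. An *adder* has conditional mean $\omega/8$ times the sum of its two inputs. Each adder except the last is followed by a *relay*, whose conditional mean is $\omega/8$ times the adder. The relay is the input to the next adder. The last adder is the corresponding coordinate of $w$. Thus
$$
w=(\omega/8)^{2K-1}\mu\,\bar w+\zeta,
$$
where $\zeta$ has i.i.d. coordinates and is independent of the trees and chains. In particular, $\operatorname{Cov}(w)$ is proportional to $I$.

Each new variable adds one square to the quadratic form of the joint density. New edges join only variables that occur in the same square. Hence a port gains one edge, and the new variables have the following neighbours.

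- A tap meets its port, its adder and that adder's other input.
- An adder meets its two inputs and its relay.
- A relay meets two adders and the other input of the second.

All degrees are therefore at most $d$.

It remains to check the spectrum. Let $\Omega_0$ be the precision matrix of the trees and chains. Write the conditional means of the new variables as $B\cdot(\text{old})+L\cdot(\text{new})$. The rows of $B$ have disjoint supports, as do those of $L$. Hence $\|B\|\le C\mu\sqrt r$ and $\|L\|\le\sqrt2\,\omega/8$. The complete precision matrix is
$$
\begin{pmatrix}\Omega_0+B^TB&-B^T(I-L)\\-(I-L)^TB&(I-L)^T(I-L)\end{pmatrix}.
$$
Since $\|(I-L)^T(I-L)-I\|\le\omega/2\le\bar\omega$, its distance from $I$ is at most $\bar\omega+3\|B\|$. This is at most $\omega$ when the constant in the bound on $\mu$ is small.

All variances now lie in $[1/(1+\omega),1/(1-\omega)]$. At the largest permitted $\mu$, the correlation of a coordinate of $w$ with either root is at least $r^{-C}m^{-\xi}/\sqrt m$. By continuity in $\mu$, every smaller nonnegative value is attained. The variable count follows because there are $O(r^2)$ chains, each with at most $2r$ layers. ∎

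### S.5 Proof of Theorem 3

*Upper bounds.* Apply Lemma 1 to the complete graph, with $G$ the complement of $w$. It approximates the regression of $z$ on $w$ and, in $\mathcal P_2$, also the regression $\vartheta=\theta+\pi\gamma$ of $y$ on $w$. If $\xi>1/2$, Lemma 3 with $k=1$ and $\alpha=1/8$ gives $\delta_n(\mathcal P_1)=O(n^{-1/2})$.

Now let $\xi\le1/2$. In $\mathcal P_1$, use the statistic $|Z^T\hat e|/\|\hat e\|_2$. Lemma 1 with $s=\eta^{-2}$, together with (S.1) and (S.3), gives
$$
\frac{|\pi^TW^T\hat e|}{\|\hat e\|_2}\le C\eta\sqrt n\,\|a\|_1+\|W(\pi-a)\|_2\le C\sqrt n\,\eta^{2\xi}\log n .
$$
The remaining term $U^T\hat e/\|\hat e\|_2$ is $O_P(1)$ under the null. Under the alternative, its absolute value is at least $c\sqrt n\min(1,|\gamma|)-O_P(1)$ by (S.4). Thresholding gives $\delta_n(\mathcal P_1)\le C\eta^{2\xi}\log n$.

In $\mathcal P_2$, put $E=V-W\vartheta$ and $\epsilon_n=\eta^{4\xi/(2\xi+1)}\log n$. Take $s=\eta^{-2/(2\xi+1)}$ in Lemma 1. The right side of Lemma 2(b) is then at most $C\epsilon_n$ for both regressions. Write
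$$
\hat U^T\hat e=U^TE+U^TW(\vartheta-\tilde\theta)+E^TW(\pi-\tilde\pi)+(\hat U-U)^T(\hat e-E).
$$
The first term is $n\gamma Q+O_P(\sqrt n)$. In the second, $U^TW\vartheta=O_P(\sqrt n)$ and $|U^TW\tilde\theta|\le Cn\eta\|\tilde\theta\|_1\le Cn\epsilon_n$. The third term is treated in the same way. The fourth is at most $Cn\epsilon_n$ in absolute value, by Cauchy–Schwarz. Thus $\hat U^T\hat e/n$ estimates $\gamma Q$ with error $O_P(\epsilon_n)$, and $\delta_n(\mathcal P_2)\le C\epsilon_n$.

*Lower bounds.* Comparing independent variables with a model in which only $y$ and $z$ are correlated, with correlation $c/\sqrt n$, gives $\delta_n(\mathcal P_2)\ge cn^{-1/2}$.

For the other bounds, suppose that
$$
m=b^r\le\min\big(n,\sqrt{p-1}/10\big),\qquad 0<\tau_1\le\tau_2\le\tfrac14\sqrt{m/n},\qquad \tau_1\le r^{-C}m^{-\xi}. \tag{S.8}
$$
Apply Lemma 4 with $\tau=\tau_1$. Place its $m$ controls on a uniformly random subset $S$ of the $p-1$ positions. Fill the other positions with independent Gaussian variables of the same variance. The result is still a $(d,\omega)$-marginal.

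Standardize the recorded variables, and put $\nu_S=1_S/\sqrt m$. Let $\mathbb P_S$ be the Gaussian law in which $z$ and $y$ are independent standard normal and
$$
\operatorname{Cov}(w)=I,\qquad \operatorname{Cov}(w,z)=\tau_1\nu_S,\qquad \operatorname{Cov}(w,y)=\tau_2\nu_S .
$$
The regression of $y$ on $(z,w)$ has
$$
\gamma=-\frac{\tau_1\tau_2}{1-\tau_1^2},\qquad \theta=\frac{\tau_2\nu_S}{1-\tau_1^2},\qquad \sigma^2=1-\frac{\tau_2^2}{1-\tau_1^2}.
$$
After the scales of $z$ and $w$ are restored, this law belongs to $\mathcal P_1$ and has $|\gamma|\ge c\tau_1\tau_2$. If $\tau_1=\tau_2$, taking $y=z'$ puts it in $\mathcal P_2$. The product law $\mathbb P_0$ with the same marginal variances is a null model in the corresponding class.

Put $\varrho^2=\tau_1^2+\tau_2^2\le m/(8n)$. Let $\mathsf H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio for one observation is
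$$
\frac{d\mathbb P_S}{d\mathbb P_0}=\sum_{l\ge0}\varrho^l\,\mathsf H_l\Big(\frac{\tau_1z+\tau_2y}{\varrho}\Big)\mathsf H_l(\nu_S^Tw).
$$
Two such ratios have inner product $(1-\varrho^2\nu_S^T\nu_{S'})^{-1}$ under $\mathbb P_0$. For independent $S$ and $S'$, the $n$-sample mixture therefore satisfies
$$
1+\chi^2=\mathbb E\big(1-\varrho^2|S\cap S'|/m\big)^{-n}\le\mathbb E\,e^{|S\cap S'|}\le\Big(1+\frac{(e-1)m}{p-1}\Big)^m\le e^{0.02}.
$$
Here the hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963). The total variation distance is below $0.1$. Hence the minimax separation is at least $c\tau_1\tau_2$.

For $\mathcal P_1$ with $p\ge n^2$, take the largest $m$, $\tau_2$ and $\tau_1$ allowed by (S.8). Then $m\asymp n$ and $\tau_1\tau_2\ge n^{-\xi}(\log n)^{-C}$.

For $\mathcal P_2$, take the largest allowed $m$ that is also at most $n^{1/(2\xi+1)}$, and take $\tau_1=\tau_2$ maximal. Since $m^{-2\xi}\ge m/n$, we get $\tau_1\tau_2\ge(m/n)(\log n)^{-C}$. If $p\ge n^2$, then $m\asymp n^{1/(2\xi+1)}$, which completes (ii). If $\xi<1/2$ and $p\ge n^{1+c}$, then $m$ exceeds $\sqrt n$ by a positive power of $n$, which proves (iii). ∎

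### S.6 Proof of Theorem 4

Put
$$
R=\max_{0\le s\le1}\sqrt{1-s}\,(1+\sqrt s)=\frac{3\sqrt3}4 .
$$
The claimed critical value of $\omega_0$ is $2/R$.

**Lemma 5.** *Let $H_A,H_B$ be symmetric matrices of norm at most one, each with at most $d$ nonzero off-diagonal entries in every row. For all $L\ge1$ and all $j$,*
$$
\|(H_A+H_B)^Le_j\|_1\le2LR^Ld^{L/2}+2^L(2d+1)^{(L-1)/2}.
$$

*Proof.* Work in the component of $j$ in the union of the two graphs. Let $\Pi_t$ project onto the vertices at distance $t$ from $j$. Define $A_+=\sum_t\Pi_{t+1}H_A\Pi_t$, and define $B_+$ likewise from $H_B$. With $O=\sum_t(-1)^t\Pi_t$, we have $A_++A_+^T=(H_A-OH_AO)/2$. This matrix therefore has norm at most one.

Let $f\ne0$ be supported at a single distance from $j$. The nonzero vectors $A_+^tf$ are orthogonal. On their span, $A_++A_+^T$ compresses to a tridiagonal matrix with zero diagonal and adjacent entries $a_t=\|A_+^tf\|_2/\|A_+^{t-1}f\|_2$.

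The identity minus this matrix is positive semidefinite. Its pivots $s_0=1$ and $s_t=1-a_t^2/s_{t-1}$ thus lie in $[0,1]$, and only the last can vanish. Let $\psi_t=\sum_{l>t}\prod_{i=t+1}^l(a_i/R)$. Backward induction gives $\psi_t\le\sqrt{s_t}$, because
$$
\psi_{t-1}=\frac{a_t}R(1+\psi_t)\le\sqrt{s_{t-1}}\;\frac{\sqrt{1-s_t}\,(1+\sqrt{s_t})}R\le\sqrt{s_{t-1}} .
$$
At $t=0$ this says
$$
\sum_{t\ge1}R^{-t}\|A_+^tf\|_2\le\|f\|_2 . \tag{S.9}
$$
The same inequality holds for $B_+$.

Split each word $\mathsf w$ in the letters $A_+,B_+$ into maximal runs of one letter. Fix the first letter and the number of runs, and apply (S.9) to each run. The sum of $R^{-|\mathsf w|}\|\mathsf we_j\|_2$ over these words is at most one. Therefore
$$
\sum_{|\mathsf w|=L}\|\mathsf we_j\|_2\le2LR^L .
$$
Each vector in this sum has at most $d^L$ nonzero entries, and the vectors add up to $\Pi_L(H_A+H_B)^Le_j$. The rest of $(H_A+H_B)^Le_j$ has Euclidean norm at most $2^L$ and at most $(2d+1)^{L-1}$ nonzero entries. Cauchy–Schwarz completes the proof. ∎

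Write $(\Omega_A)_{G,G}=I-\omega H_A$ and $(\Omega_B)_{G,G}=I-\omega H_B$, and put $H=\omega(H_A+H_B)/2$. Changing variables in the joint Gaussian density gives
$$
\pi=\begin{pmatrix}\omega(H_A-H_B)/2\\-(\Omega_A)_{-G,G}\\(\Omega_B)_{-G,G}\end{pmatrix}\sum_{t\ge0}H^t . \tag{S.10}
$$

*Proof of (i).* By Lemma 5, the $\ell_1\to\ell_1$ norm of $H^L$ is at most
$$
2L(\omega_0R/2)^L+(\sqrt3\,\omega_0)^Ld^{-1/2}.
$$
Since $\omega_0R/2<1$, we can choose $L$, and then $d$ large, to make this at most $1/2$. The $t$th term in a column of (S.10) then has $\ell_1$ norm at most $C2^{-t/L}$ and at most $C(2d+1)^t$ nonzero entries. Truncating the series verifies the hypothesis of Lemma 3. ∎

*Proof of (ii).* Take a $2b$-ary tree of height $r$ with root $o$. Choose $r$ so that $m=(2b)^r$ is the smallest such power with $m\ge64/\eta^2$. Add isolated vertices to reach dimension $p$.

At each internal vertex, colour $b$ of the downward edges $A$ and the other $b$ edges $B$. An edge has weight $\sqrt3/(4\sqrt b)$ if its colour is that of the edge above it, and weight $\sqrt3/(2\sqrt b)$ otherwise. Regard the root as having an $A$-edge above it. Let $H_A,H_B$ be the weighted adjacency matrices of the two colours. Both have degree at most $d$.

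In each monochromatic component, define $\phi=1$ at the top and $\phi=2(3b)^{-t/2}$ at depth $t\ge1$. Substitution gives $H_A\phi\le\phi$ on the $A$-components, and likewise for $B$. The Schur test yields $\|H_A\|,\|H_B\|\le1$. Thus $\Omega_A=I-\omega H_A$ and $\Omega_B=I-\omega H_B$ lie in $\mathcal M(d,\omega)$.

Let $G=\{1,\dots,p\}$. The downward entries of $H$ at an internal vertex sum to $\varrho_-=\omega R\sqrt b/2$. Every row sum of $H$ is at most $\varrho_+=\omega(R\sqrt b+1)/2$. Both numbers tend to $\omega_0R/2>1$ as $d\to\infty$. Fix $d$ so large that
$$
1<\varrho_+^{3/4}<\varrho_-,\qquad \omega^{3/2}\le(2b)^{-1/2}.
$$

A leaf $i$ has only one edge and $H$ has nonnegative entries. Hence (S.10) gives $|(\pi_o)_i|\ge(H^re_o)_i$, and
$$
\sum_{i\text{ a leaf}}|(\pi_o)_i|\ge\varrho_-^r .
$$
Let $a$ be the sum of the first $\lceil3r/4\rceil$ terms in the series for $\pi_o$. Then
$$
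\|a\|_1\le C\varrho_+^{3r/4},\qquad \|\pi_o-a\|_2^2\le C\omega^{3r/2}\le C\eta .
$$
By Lemma 2(b), with probability tending to one, $\|\tilde\pi_o\|_1\le C\varrho_+^{3r/4}=o(\varrho_-^r)$.

Let $\nu'$ equal $\operatorname{sign}(\pi_o)/\sqrt m$ on the leaves and zero elsewhere. Set $\beta_A=\beta_B=\Sigma_w^{-1}\nu'$. Since $\Sigma_w=\Omega_A^{-1}+\Omega_B^{-1}\succeq I$, these vectors have norm at most one. Moreover,
$$
\operatorname{Cov}(w,v)=\nu',\qquad \|\nu'\|_\infty\le\eta/8,\qquad \operatorname{Cov}(z_o,v)=\pi_o^T\nu'\ge c\eta\varrho_-^r .
$$
As in Section S.3, with probability tending to one, $\|W^TV\|_\infty\le n\eta/2$ and $\tilde\theta=0$. The test statistic is then at least
$$
\frac{|Z_o^TV|-\|\tilde\pi_o\|_1\|W^TV\|_\infty}{\|V\|_2}\ge c\varrho_-^r\sqrt{\log p}-O_P(1).
$$
By (S.4) the critical value is at most $C\sqrt{\log p}$, while $\varrho_-^r\to\infty$. ∎
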